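# On Undecidability of the Limits of Average-Reward Q-Learning in Communicating MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that it is undecidable which solution of the average-reward optimality equation Differential Q-learning and RVI Q-learning converge to. Wan & Sutton (2022) showed that both algorithms approach the solution set in weakly communicating MDPs, and later work proved convergence to a single, unidentified point of that set. If the set has one degree of freedom, the limit is the optimal differential action-value function, up to a constant. We prove that with two degrees of freedom, no algorithm can tell whether this happens with probability at least 0.99 or at most 0.01. Whether the learned policy is bias-optimal is likewise undecidable, and the time at which a greedy action settles has no computable bound. The results hold for the unmodified tabular algorithms, learning from one stream of sampled experience with step sizes such as $1/n$, on a fixed number of states and actions.

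## 1 Introduction

A convergence theorem for a reinforcement learning algorithm usually names the limit. For discounted Q-learning, the limit is the optimal action-value function. The original theorems for RVI Q-learning (Abounadi, Bertsekas, & Borkar 2001) and Differential Q-learning (Wan, Naik, & Sutton 2021) are of the same kind. They cover Markov decision processes (MDPs) whose optimality equation has one solution up to an additive constant, so the limit can be computed from the model.

In weakly communicating MDPs, the solutions can have more degrees of freedom (Schweitzer & Federgruen 1978). Wan & Sutton (2022) showed that the two algorithms then converge to a compact connected set of solutions, and that the reward rates of the greedy policies converge to the optimum. This theory was developed further by Wan, Yu, & Sutton (2024). Yu, Wan, & Sutton (2024, 2025) proved convergence to a single, sample-path-dependent solution for step sizes $c/n$ and $c/(n\ln n)$ with small $c$. Kar et al. (2026a,b) gave finite-time upper bounds, and a polynomial lower bound on the reward rate lost by greedy policies.

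These results do not say which solution is selected. The selection matters, because two policies with the same reward rate can collect different total rewards. One would like a condition on the MDP that tells when the algorithms still find the optimal differential value function.

In this paper, we show that no such condition can be both exact and checkable. For a fixed learner, we construct communicating MDPs $\mathcal M_0,\mathcal M_1,\dots$ that have the same solution set and the same optimal differential value function. With high probability, the learner finds this function in $\mathcal M_m$ if and only if a given program runs forever on input $m$. The solution set has two degrees of freedom, the fewest for which this is possible.

The closest hardness result we know is by Balaji et al. (2019), who used counter programs to show that finite-horizon value iteration is EXPTIME-complete. Varonka & Watanabe (2025) found decidable cases of reachability for iterated Bellman operators. Andrade, Frongillo, & Piliouras (2023) showed that replicator dynamics in games are Turing complete. All three concern deterministic dynamics. Here the computation has to survive sampling noise and asynchronous updates forever, inside an algorithm that is converging.

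The proof has three key steps: 1) simulating a program robustly by a homogeneous piecewise-linear differential equation, 2) embedding that equation in the decaying error of Q-learning, and 3) using the second degree of freedom to record the outcome permanently.

Several ingredients are borrowed. The two-phase simulation follows Branicky (1995). Making a system monotone by adding a common offset is in the spirit of Smale (1976) and Balaji et al. (2019). We also use reward shaping (Ng, Harada, & Russell 1999) and shadowing (Hirsch 1994), which Yu et al. (2024) applied to these algorithms.

## 2 Preliminaries

Consider a finite MDP with transition probabilities $P(s'\mid s,a)$ and expected rewards $r(s,a)$. The available actions may depend on the state. Let $\mathcal I$ be the set of state–action pairs. We write $\|\cdot\|$ for the max norm, $\mathbf 1$ for the all-one vector, and $x^+=\max(x,0)$. Apart from the behavior policy, all policies are stationary and deterministic.

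The MDP is *communicating* if each state can be reached from each other state under some policy. It is then also weakly communicating, and its optimal reward rate $r_*$ is the same from all states. A policy is *optimal* if it attains $r_*$ from all states. The optimality equation is
$$
q=Tq-r_*\mathbf 1,\qquad Tq(s,a)\doteq r(s,a)+\sum_{s'}P(s'\mid s,a)\max_{a'}q(s',a'). \tag{1}
$$

The *bias* $h_\pi(s)$ of an optimal policy $\pi$ is the Cesàro limit of $\mathbb E_\pi[\sum_{k=1}^n(R_k-r_*)\mid S_0=s]$. An optimal policy is *bias-optimal* if its bias is the largest among optimal policies at every state. Let $h_*$ be this largest bias. The *optimal differential action-value function*
$$
q_*(s,a)\doteq r(s,a)-r_*+\sum_{s'}P(s'\mid s,a)h_*(s')
$$
is one of the solutions of (1); see Puterman (1994, Chapter 10).

A *counter program* has finitely many nonnegative integer counters and finitely many lines. A line adds $\pm1$ to a counter and jumps, or branches on whether a counter is at least 1, or halts. Let $H(m)\in\mathbb N\cup\{\infty\}$ be the number of steps before it halts, when the first counter starts at $m$ and the others at 0. There is a program for which $\{m:H(m)<\infty\}$ is undecidable (Minsky 1967).

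## 3 Undecidability Results

Given the stream $S_0,A_0,R_1,S_1,\dots$, RVI Q-learning changes one entry per step:
$$
\begin{aligned}
Q_{n+1}(S_n,A_n)&\doteq Q_n(S_n,A_n)+\alpha_{\nu(n,S_n,A_n)}\delta_n,\\
\delta_n&\doteq R_{n+1}-f(Q_n)+\max_aQ_n(S_{n+1},a)-Q_n(S_n,A_n).
\end{aligned}\tag{2}
$$
Here $\nu(n,s,a)$ counts the visits to $(s,a)$ before step $n$.

Differential Q-learning replaces $f(Q_n)$ by an estimate $\bar R_n$, updated by $\bar R_{n+1}\doteq\bar R_n+\eta\alpha_{\nu(n,S_n,A_n)}\delta_n$ with $\eta>0$. We always start from $Q_0=0$ and $\bar R_0=0$. Differential Q-learning is then the case $f(q)=\eta\sum_{s,a}q(s,a)$ of (2).

**Assumption 1.** The function $f$ is $L$-Lipschitz and positively homogeneous, and there is $u>0$ with $f(q+x\mathbf 1)=f(q)+xu$ for all $q$ and all $x\in\mathbb R$.

**Assumption 2.** The behavior policy gives every available action probability at least $b_{\min}>0$. For some $c>0$, one of the following holds.

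- (i) $\alpha_n=c/(n+1)$, and the behavior policy is stationary.
- (ii) $\alpha_n=c/((n+3)\ln(n+3))$, and the behavior policy may depend on the history, as an $\varepsilon$-greedy policy does.

Up to a shift of the index, these are the two step-size classes of Yu et al. (2024, 2025), but $c$ is unrestricted. A *learner* is a choice of $f$, step sizes, and behavior policy satisfying both assumptions.

**Theorem 1.** *For every counter program there is a finite set $\mathcal I$ with the following property. For every learner on $\mathcal I$ and every $\beta\in(0,1)$, there are an integer $n_1$ and a computable sequence of communicating MDPs $\mathcal M_0,\mathcal M_1,\dots$ on $\mathcal I$, where $\mathcal M_m$ has rational data of $O(m+1)$ bits.*

*These MDPs have $r_*=0$, the same $q_*$, the same bias-optimal policies, and the same solution set of (1), which has two degrees of freedom. In each $\mathcal M_m$ and from each start state, the following hold together with probability at least $1-\beta$.*

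1. *$Q_n$ converges to a solution $Q_\infty$ of (1), and all greedy policies are optimal at all steps $n\ge n_1$.*
2. *All greedy policies are bias-optimal at all steps $n$ with $n_1\le n\le e^{H(m)}$.*
3. *If $H(m)=\infty$, then $Q_\infty-q_*$ is a constant vector.*
4. *If $H(m)<\infty$, then $Q_\infty-q_*$ is not a constant vector, and from some step on no greedy policy is bias-optimal.*

For the two corollaries, take $\mathcal I$ from a program with an undecidable halting set, and fix any learner on $\mathcal I$.

**Corollary 1.** *Consider the event that $Q_n-q_*$ converges to a constant vector. Given a communicating MDP on $\mathcal I$ in which this event has probability at least $0.99$ or at most $0.01$, it is undecidable which is the case. The same holds for the event that the greedy policies are eventually bias-optimal.*

*Moreover, for $\beta=0.01$ there is a state whose greedy action settles with probability at least $0.99$ in every $\mathcal M_m$, but no computable function of $m$ bounds the median settling time.*

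**Corollary 2.** *Suppose the learner satisfies Assumption 2(ii) and is $\varepsilon$-greedy, with $0<\varepsilon<1$. There are two distinct numbers, independent of $m$, such that in $\mathcal M_m$, with probability at least $1-\beta$, the average $\frac1n\sum_{k=1}^nR_k$ converges to the first if $H(m)=\infty$ and to the second otherwise. Hence no algorithm approximates the reward rate that this learner earns to arbitrary accuracy.*

**Remark:** With one degree of freedom, convergence to the solution set already forces $Q_\infty-q_*$ to be constant. The number of degrees of freedom in Theorem 1 is therefore optimal.

The theorem concerns the exact identity of $Q_\infty$. When $H(m)$ is large and finite, $Q_\infty-q_*$ can be very close to a constant vector, and we do not claim that $Q_\infty$ is hard to approximate. The effect on the policy does not shrink with $m$: in case 4, the greedy policies eventually lose exactly 2 units of bias at one state.

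## 4 Construction of the MDPs and Characterization of the Solution Set

The input $m$ enters only through the parameter $p=2^{-m}$. Because $p$ stays in $[0,1]$, one bound on the noise will serve for all inputs.

**From the program to rules**

Let `J` be the first counter of the given program. Add counters `A`, `B` and a real variable `X`. Start all variables at 0, and run the following prefix.

1. Add $-1$ to `X`, add $p$ to `X`, and add 1 to `A`.
2. While `A` $\ge1$: add $-1$ to `A`, add 1 to `B` twice, and add $p$ to `X`.
3. While `B` $\ge1$: add $-1$ to `B`, and add 1 to `A`.
4. If `X` $\ge1$, start the given program. Otherwise add 1 to `J` and return to step 2.

When `X` is tested with `J` $=j$, its value is $2^{j+1-m}-1$. This is at most 0 for $j<m$ and equals 1 for $j=m$. So the given program starts with input $m$, and no variable lies in $(0,1)$ when it is tested.

Write each operation as a separate line, and add one flag variable per line, equal to 1 when that line is current and 0 otherwise. Let $k$ be the total number of variables.

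The computation is described by finitely many *rules* $\theta$. A rule has an increment $\Delta_\theta\in\{0,1,-1,p\}^k$ and one condition for each $j$ in a set $J_\theta$. The condition is either $y_j\ge1$, recorded by $\sigma_{\theta j}=1$, or its *opposite* $y_j\le0$, recorded by $\sigma_{\theta j}=-1$. The rules are these.

- A start rule requires all flags to be at most 0 and raises the flag of the first line.
- An addition line has one rule, which requires its flag, performs the addition, and moves the flag.
- A branching line has two rules, each requiring its flag and one outcome of the test, and moving the flag.
- The halting line, which we may take to be unique, has one rule. It requires its flag and has increment 0.

This gives configurations $y^0=0,y^1,y^2,\dots\in\mathbb R^k$ with the following property.

> (U) At $y^i$, one rule $\theta$ has all its conditions true, and $y^{i+1}=y^i+\Delta_\theta$. Every other rule has a condition whose opposite is true.

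**From rules to a differential equation**

Let $z=(z_1,z_2,z_3,x,w)\in\mathbb R^d$, with $x,w\in\mathbb R^k$ and $d=2k+3$. Define
$$
\Lambda_\theta(z)\doteq\Big(\min\big\{-z_2,\ \min_{j\in J_\theta}\sigma_{\theta j}w_j\big\}\Big)^+,
$$
and let $\dot z=F(z)$ be the system
$$
\begin{gathered}
\dot z_1=-z_2,\qquad \dot z_2=z_1,\qquad \dot z_3=\Lambda_{\rm halt}(z),\qquad \dot x=\sum_\theta\Lambda_\theta(z)\Delta_\theta,\\
\dot w_j=-w_j+100\big(2(\min\{x_j,z_2\})^+-z_2^+\big).
\end{gathered}\tag{3}
$$
The map $F$ is positively homogeneous, and it is Lipschitz uniformly in $p\in[0,1]$.

The pair $(z_1,z_2)$ is a clock. In one half of each cycle, $w$ reads the configuration stored in $x$. In the other half, the applicable rule is added to $x$. Put $z^\circ\doteq(1,0,-2,0,\dots,0)$.

**Lemma 1.** *There is $\delta>0$, independent of $m$, such that every solution $Z$ of (3) with $\|Z(0)-z^\circ\|\le\delta$ satisfies $Z_3(t)\le-1$ for $0\le t\le H(m)+1$. If $H(m)<\infty$, then $Z_3(t)\to\infty$ while the other coordinates stay bounded.*

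The proof is in Section A.1.

**From the differential equation to an MDP**

Call a function *max-linear* if it is the maximum of a finite list of linear forms whose coefficients are affine functions of $p$ with rational coefficients. The index set of the list must not depend on $p$. Sums of max-linear functions are max-linear, and
$$
\big(\min_j\ell_j\big)^+=\max\big\{0,\max_j(-\ell_j)\big\}-\max_j(-\ell_j).
$$

Put $F_0\doteq-\sum_{i=1}^dF_i$ and $z'\doteq(z_2,x,w)$. Apart from the term $z_1$ in $F_2$ and the term $-z_1$ in $F_0$, each $F_i$ is therefore a difference $K_i-K_i'$ of max-linear functions of $z'$. Choose an integer $K\ge0$ such that $G\doteq\sum_{i=0}^dK_i'+K\|z'\|$ is nonnegative for all $p\in[0,1]$. Each $G_i\doteq F_i+G$ is then max-linear, so we can write
$$
G_i(z)=\max_{\ell\in\mathcal L_i}\ell(z),\qquad i=0,\dots,d.
$$
By construction, $G_3$ is nonnegative and does not depend on $z_3$. Also, for $\ell\in\mathcal L_i$,
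$$
\ell(z^\circ)=\begin{cases}1&i=2,\\-1&i=0,\\0&\text{otherwise.}\end{cases}\tag{4}
$$

For $v=(v_0,\dots,v_d)$, let $\bar v$ be the mean of its entries, and let $z(v)\doteq(v_j-\bar v)_{j=1}^d$. Let $\lambda$ be the reciprocal of a large integer. For each form $\ell$, define $\mu_\ell\in\mathbb R^{d+1}$ by
$$
\mu_\ell^\top v=\bar v+\lambda\,\ell(z(v))\quad\text{for all }v. \tag{5}
$$
The entries of $\mu_\ell$ sum to 1. For small $\lambda$ they are at least $1/(2d+2)$, uniformly in $p$.

The states of $\mathcal M_m$ are *registers* $0,\dots,d$, *gates* $0',\dots,d'$, and one more state $\star$. The transitions are as follows.

| State | Action | Next state |
|---|---|---|
| register $i$ | `go` | $i'$ with probability $\lambda$, otherwise $i$ |
| register $i$ | `enter` | $\star$ with probability $\lambda$, otherwise $i$ |
| gate $i'$ | $\ell\in\mathcal L_i$ | draw $j\sim\mu_\ell$; then $j'$ with probability $\lambda$, otherwise $j$ |
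| $\star$ | `exit` | $3'$ with probability $\lambda$, otherwise $3$ |
| $\star$ | `stay` | $\star$ |

This MDP is communicating, and $\mathcal I$ depends only on the program.

Let $r_0(s,a)$ be $-7\lambda$ for `enter` and 0 otherwise. Define a potential by
$$
\phi(0)=1+\lambda,\quad\phi(1)=1,\quad\phi(2)=-\lambda,\quad\phi(3)=\phi(\star)=-2,
$$
and $\phi=0$ elsewhere. The expected rewards are
$$
r(s,a)\doteq r_0(s,a)+\sum_{s'}P(s'\mid s,a)\phi(s')-\phi(s). \tag{6}
$$
All of them are $O(\lambda)$. At gates this follows from (5), because $\phi$ has mean 0 over the registers.

The actual reward is $r(s,a)/\kappa$ with probability $\kappa$ and 0 otherwise, independently of the next state and the past. Here $\kappa\doteq1/(\lceil4/\beta\rceil N)$ for a large integer $N$. Neither $\lambda$ nor $N$ will depend on $m$, so $\mathcal M_m$ is computable from $m$ and has $O(m+1)$ bits.

We also regard $\phi$ as a vector on $\mathcal I$, by $\phi(s,a)=\phi(s)$. Let $T_0$ be the operator in (1) with rewards $r_0$. Then
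$$
Tq-q=T_0(q+\phi)-(q+\phi). \tag{7}
$$

**Proposition 1.** *In $\mathcal M_m$ we have $r_*=0$ and $q_*=r_0-\phi$. Let $\chi\in\mathbb R^{\mathcal I}$ equal 1 at $(\star,\mathtt{stay})$, $\lambda$ at each $(i,\mathtt{enter})$, and 0 elsewhere. The solution set of (1) is*
$$
\{q_*+\xi\chi+b\mathbf 1:\ 0\le\xi\le7,\ b\in\mathbb R\}. \tag{8}
$$
*Every policy that avoids `enter` is optimal. A policy is bias-optimal if and only if it avoids `enter` and takes `exit`.*

*Proof.* The potential terms in (6) telescope, and $r_0\le0$. So $r_*=0$, and policies that avoid `enter` are optimal.

**Solution set.** By (7), it suffices to find the fixed points of $T_0$. Let $q$ be one, put $V(s)=\max_aq(s,a)$, and let $b$ be the minimum of $V$ over the registers and gates.

If register $i$ attains this minimum, the action `go` shows that $i'$ attains it too. If a gate attains it, then all registers and gates do, because each follows that gate with positive probability. Thus $V=b$ on all these states.

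Write $V(\star)=b+\xi$. The action `exit` gives $\xi\ge0$, and `enter` gives $\xi\le7$. The equation $q=T_0q$ now reads $q=r_0+\xi\chi+b\mathbf 1$. Conversely, each such vector is a fixed point.

**Bias.** Consider a policy that avoids `enter` and takes $\ell_i$ at gate $i'$. Its chain on the registers and gates is irreducible. The stationary distribution has mass $(1-\lambda)\omega_i$ at $i$ and $\lambda\omega_i$ at $i'$, where $\omega=\sum_i\omega_i\mu_{\ell_i}$.

The vector $v^\circ=(1,z^\circ)$ has mean 0, so (4) and (5) give $\omega^\top v^\circ=\lambda(\omega_2-\omega_0)$. The stationary mean of $\phi$ is therefore
$$
(1-\lambda)(\omega^\top v^\circ+\lambda\omega_0-\lambda\omega_2)=0 .
$$
By telescoping, the bias is $-\phi$ on the registers and gates. At $\star$ it is $-\phi(\star)=2$ under `exit` and 0 under `stay`.

A policy that uses `enter` reaches $\star$ almost surely from every state. If it is optimal, it must take `stay`, since otherwise it would use `enter` with positive frequency. Its bias is then at most $\phi(\star)-\phi(s)<-\phi(s)$. Hence $h_*=-\phi$, and the remaining claims follow. ∎

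## 5 Proof Sketch of Theorem 1

With high probability the first $N$ rewards are all 0. During this period the table stays at 0, while the visit counts grow and become regular (Section A.2). Afterwards, up to the shift by $\phi$ and a constant vector, the table follows $\dot q=T_0q-q$. The error is of order $\sqrt\lambda\,e^{-\gamma t}$, where $\gamma>0$ does not depend on $\lambda$ (Section A.3).

Each gate action has the transition law of a mixture of `go` actions, so its value tracks the same mixture of register values with no lag. The centered register values therefore follow $e^{-\lambda t}Z(\lambda^2t)$ for an exact solution $Z$ of (3). This signal vanishes, but the error vanishes faster.

The value of `exit` tracks register 3. While the program runs, this value rises and stays just ahead of the value of `stay`. After the program halts, it eventually falls. Apart from the error term, the value of `stay` cannot fall, so a permanent gap $\xi>0$ remains. Section A.4 gives the full argument.

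## 6 Conclusions

The convergence theory of Differential Q-learning and RVI Q-learning in weakly communicating MDPs guarantees a solution of the optimality equation and an optimal reward rate. We showed that it cannot be extended to a decidable criterion for finding the optimal differential value function or a bias-optimal policy, nor to a computable bound on the settling time of greedy actions. The first obstruction appears as soon as the solution set has a second degree of freedom.

Our MDPs are specially designed, with many exact ties and rare rewards. The results do not exclude useful sufficient conditions, or different algorithms that aim at bias optimality directly.

## A Proofs

Constants $C$, $C_0$ and those in $O(\cdot)$ may depend on the program, the learner and $\beta$. They never depend on $m$, $\lambda$, $N$, the start state or time. We first take $\lambda$ small, and then take $N\ge\lambda^{-2}$ large depending on $\lambda$. Differential relations hold almost everywhere.

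### A.1 Proof of Lemma 1

The clock rotates at unit speed, so $Z_2(t_0)=0$ at some time $t_0=O(\delta)$, and $Z(t_0)=z^\circ+O(\delta)$. Put $a=Z_1(t_0)$. For small $\delta$ we have $|t_0|\le1$ and $a>0$, and at time $t_0$,
$$
Z_3\le-1,\qquad\|x\|\le a/20,\qquad\|w\|\le10a .
$$
We show by induction that at time $t_0+2\pi i$,
$$
\|x-2ay^i\|\le a/20,\qquad\|w\|\le10a. \tag{9}
$$
Measure time from the start of cycle $i$, so that $Z_2=a\sin t$.

**First half.** On $[0,\pi]$ every $\Lambda_\theta$ is 0, so $x$ and $Z_3$ are constant. The term $g_j\doteq2(\min\{x_j,Z_2\})^+-Z_2$ satisfies $|g_j|\le Z_2$. If $y^i_j\ge1$, then $x_j\ge a$ and $g_j=Z_2$. If $y^i_j\le0$, then $g_j\le a/10-Z_2$. We have
$$
w_j(\pi)=e^{-\pi}w_j(0)+100\int_0^\pi e^{t-\pi}g_j(t)\,dt .
$$
Since $1/24<e^{-\pi}<1/23$ and $\int_0^\pi e^{t-\pi}\sin t\,dt=(1+e^{-\pi})/2\in(0.52,0.53)$, it follows that
$$
|w_j(\pi)|\le54a,\qquad w_j(\pi)\ge51a\ \text{ if }y_j^i\ge1,\qquad w_j(\pi)\le-41a\ \text{ if }y_j^i\le0 .
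$$

**Second half.** On $[\pi,2\pi]$ we have $\dot w=-w$. Throughout this interval, $w_j\ge a$ if $y^i_j\ge1$, and $w_j\le-a$ if $y^i_j\le0$. By (U), $\Lambda_\theta=-Z_2$ for the applicable rule, and $\Lambda_\theta=0$ for all others.

Hence $x$ gains exactly $2a\Delta_\theta=2a(y^{i+1}-y^i)$. At the end of the cycle, $\|w\|\le54a/23<10a$. This proves (9).

The coordinate $Z_3$ never decreases. It gains $2a$ in each cycle that uses the halting rule and is constant in the other cycles. The first $H(m)+1$ cycles do not use that rule, which gives the first claim. If $H(m)<\infty$, all late cycles use it and $y^i$ is eventually constant, which gives the second. ∎

### A.2 Visit Counts

Write $I_n=(S_n,A_n)$ and $\tau(n)=\sum_{k<n}\alpha_k$. For $n\ge N$, put
$$
t_n\doteq\tau(n)-\tau(N),\qquad\rho_n\doteq e^{-t_n/(4c)}.
$$
Since $\alpha_k\le c/(k+1)$, we have $t_n\le c\ln(n/N)$ and $\rho_n\ge(N/n)^{1/4}$.

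**Lemma 2.** *There are deterministic numbers $o_i$, $i\in\mathcal I$, such that the following hold for all $i$ and all $n\ge N$, with a probability that tends to 1 as $N\to\infty$, uniformly in $m$ and the start state:*
$$
\nu(n,i)\ge\frac{\lambda n}{C_0},\qquad\alpha_{\nu(n,i)}\le\frac{C\alpha_n}{\lambda},\qquad|D_n(i)|\le\lambda^2\rho_n, \tag{10}
$$
*where $D_n(i)\doteq\tau(\nu(n,i))-\tau(n)-o_i$.*

*Proof.* Given any history, the next state is a gate with probability at least $b_{\min}\lambda$. From a gate, any prescribed register $j$ follows with probability at least $1/(4d+4)$. From register $j$, each of $j'$ and $\star$ is reached within $1/\lambda$ steps with probability at least
$$
\sum_{k<1/\lambda}(1-\lambda)^kb_{\min}\lambda\ge b_{\min}/2 .
$$
So, given any history, any prescribed pair is visited in the next $2/\lambda+2$ steps with probability at least $1/C$.

Apply Azuma's inequality to consecutive blocks of this length, and take a union bound over $n\ge N$. This gives the first inequality in (10). For large $N$, the second follows from the first and the formulas for $\alpha_n$.

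In case (ii), take $o_i=0$. Then $|D_n(i)|\le n\alpha_{\nu(n,i)}\le C/(\lambda\ln n)$. Here $t_n\le c\ln(\ln n/\ln N)$, so $\rho_n\ge\ln N/\ln n$. The third inequality follows for large $N$.

In case (i), $I_n$ is an irreducible Markov chain. Let $\omega_i$ be the stationary probability of $i$, and let $B(j)$ be the expected time to reach $i$ from $j$, with $B(i)=0$. The block estimate gives $B\le C/\lambda$. The mean return time to $i$ is $1/\omega_i$, so $\omega_i\ge\lambda/C$ and
$$
\mathbb E[B(I_{k+1})\mid I_k]-B(I_k)=\mathbb I\{I_k=i\}/\omega_i-1 .
$$
Thus $\nu(n,i)-\omega_in$ is a martingale with increments $O(1/\lambda)$, plus a term $O(1/\lambda)$. By Azuma's inequality, with probability tending to 1 we have $|\nu(n,i)-\omega_in|\le n^{3/4}$ for all $n\ge N$.

Take $o_i=c\ln\omega_i$. Since $\tau(n)=c\ln n+\text{const}+O(1/n)$,
$$
|D_n(i)|\le C\lambda^{-1}n^{-1/4}\le C\lambda^{-1}N^{-1/4}\rho_n ,
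$$
which gives the third inequality for large $N$. ∎

### A.3 The Perturbed Differential Equation

Put $\gamma\doteq\min\{1/2,\,1/(8c)\}$ and $\mathcal E(t)\doteq\sqrt\lambda\,e^{-\gamma t}$.

**Lemma 3.** *With probability at least $1-\beta$, the iterates $Q_n$ converge to a solution of (1), and there is a convergent, locally Lipschitz function $q:[0,\infty)\to\mathbb R^{\mathcal I}$ with the following properties.*

- *(a) $q(0)=\phi+O(\sqrt\lambda)$ and $\dot q=T_0q-q+O(\mathcal E(t))$.*
- *(b) $|\max_aq(t)(s,a)|\le3$ for all $s$ and $t$.*
- *(c) For $n\ge N$, the vector $Q_n+\phi-q(t_n)$ is within $O(\mathcal E(t_n))$ of a multiple of $\mathbf 1$.*

*Proof.* With probability at least $1-\kappa N\ge1-\beta/4$, the first $N$ rewards vanish, and then $Q_N=0$. Choose $N$ so that (10) also holds with probability at least $1-\beta/4$.

**Auxiliary iterates.** Let $\operatorname{clip}$ be the coordinatewise projection onto the max-norm ball of radius $B_0\doteq7+6L/u$. Define $\tilde Q_n$, $n\ge N$, from the same stream of experience. Start at $\tilde Q_N=0$ and apply (2), but compute the TD error $\tilde\delta_n$ from $\operatorname{clip}\tilde Q_n$.

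The mean field of this update is
$$
\Phi(Q)\doteq T(\operatorname{clip}Q)-\operatorname{clip}Q-f(\operatorname{clip}Q)\mathbf 1 .
$$
It is bounded by $C$ and is $C$-Lipschitz. Write $\Phi_n=\Phi(\tilde Q_n)$ and $\tilde\delta_n=\Phi_n(I_n)+M_{n+1}$. Let $\mathcal F_n$ be the history up to and including $A_n$. Since $r=O(\lambda)$, $1/\kappa=O(N)$ and $N\ge\lambda^{-2}$,
$$
\mathbb E[M_{n+1}\mid\mathcal F_n]=0,\qquad\mathbb E[M_{n+1}^2\mid\mathcal F_n]\le C\lambda^2N,\qquad\mathbb E|\tilde\delta_n|\le C .
$$
We have $\tilde Q_n=\sum_{k=N}^{n-1}\alpha_k\Phi_k+W_n$, where
$$
W_n(i)\doteq\sum_{k=N}^{n-1}\alpha_{\nu(k,i)}\mathbb I\{I_k=i\}M_{k+1}+\sum_{k=N}^{n-1}\big(D_{k+1}(i)-D_k(i)\big)\Phi_k(i). \tag{11}
$$

**Sampling noise.** Consider the martingale with increments
$$
\rho_k^{-1}\alpha_{\nu(k,i)}\,\mathbb I\{I_k=i,\ \nu(k,i)\ge\lambda k/C_0\}\,M_{k+1},\qquad k\ge N .
$$
Each value $j$ of $\nu(k,i)$ occurs in at most one nonzero increment. For that increment, $\rho_k^{-2}\le(C_0j/(\lambda N))^{1/2}$. The total variance is therefore at most
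$$
C\lambda^2N\sum_{j\ge\lambda N/C_0}\Big(\frac{j}{\lambda N}\Big)^{1/2}j^{-2}\le C\lambda .
$$
By Doob's inequality, with probability at least $1-\beta/4$ these martingales stay within $C\sqrt\lambda$ of 0 for all $i$. When (10) also holds, summation by parts bounds the terms $n\le k<n'$ of the first sum in (11), taken together, by $C\sqrt\lambda\,\rho_n$.

**Asynchrony.** The terms $n\le k<n'$ of the second sum add up to
$$
D_{n'}(i)\Phi_{n'}(i)-D_n(i)\Phi_n(i)-\sum_{k=n}^{n'-1}D_{k+1}(i)\big(\Phi_{k+1}(i)-\Phi_k(i)\big).
$$
Under (10), $\|\Phi_{k+1}-\Phi_k\|\le C\alpha_k|\tilde\delta_k|/\lambda$. So this expression has absolute value at most
$$
C\lambda^2\rho_n+C\lambda\rho_n^{1/2}\sum_{k\ge N}\rho_k^{1/2}\alpha_k|\tilde\delta_k| .
$$
The last series has expectation at most $C$, because $t_{k+1}-t_k=\alpha_k\le c$. By Markov's inequality, it is at most a larger constant with probability at least $1-\beta/4$.

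From now on, work on the intersection of the four events, which has probability at least $1-\beta$. There $W_n$ has a limit $W_\infty$, and
$$
\|W_\infty-W_n\|\le C\sqrt\lambda\,\rho_n^{1/2}\le C\mathcal E(t_n).
$$

**Interpolation.** Define a continuous function $Y$ by $Y(0)=W_\infty$ and $\dot Y=\Phi_n$ on $(t_n,t_{n+1})$. Since $\alpha_n\le c/n\le c\rho_n/N$, on this interval
$$
\|Y(t)-\tilde Q_n\|\le\|W_\infty-W_n\|+C\alpha_n=O(\mathcal E(t)). \tag{12}
$$
Hence $Y(0)=O(\sqrt\lambda)$ and $\dot Y=\Phi(Y)+\zeta$, with $\zeta=O(\mathcal E(t))$.

Put $\vartheta(t)=\int_0^tf(Y)$ and $q=Y+\phi+\vartheta\mathbf 1$. As long as $\|Y\|\le B_0$, equation (7) and Assumption 1 give
$$
\dot q=T_0q-q+\zeta,\qquad\dot\vartheta=f(q-\phi)-u\vartheta. \tag{13}
$$
The operator $T_0$ is a max-norm non-expansion. If $\hat q$ solves $\dot{\hat q}=T_0\hat q-\hat q$, variation of constants and Gronwall's inequality yield
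$$
\|q(t)-\hat q(t)\|\le\|q(t')-\hat q(t')\|+\int_{t'}^t\|\zeta\|,\qquad t\ge t'. \tag{14}
$$

**Removing the clipping.** Take $\hat q\equiv r_0$, which is a fixed point of $T_0$. For small $\lambda$, (14) gives $\|q(t)-r_0\|\le2+O(\sqrt\lambda)\le3$. Therefore $\|q-\phi\|\le6$. By (13), $|\vartheta|\le6L/u$, and so $\|Y\|\le B_0-1$.

Thus $\|Y\|$ never reaches $B_0$, and these relations hold for all $t$. By (12), clipping never occurs, so $\tilde Q_n=Q_n$ for all $n\ge N$. This proves (a), (b) and (c).

**Convergence.** Borkar & Soumyanath (1997) proved that if $T_0$ is a max-norm non-expansion with a fixed point, then every solution of $\dot{\hat q}=T_0\hat q-\hat q$ converges to a fixed point. Apply this with $\hat q(t')=q(t')$, and let $t'\to\infty$ in (14). Since $\zeta$ is integrable, $q(t)$ converges to a fixed point of $T_0$.

By (13), $\vartheta(t)$ also converges. By (12) and (7), $Q_n$ converges to a solution of (1). ∎

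### A.4 Proof of Theorem 1

Section 4 proves the claims about the MDPs themselves. For the four claims about learning, work on the event of Lemma 3. Suppressing $t$, write
$$
V(s)=\max_aq(s,a),\qquad v_i=q(i,\mathtt{go}),\qquad z=z(v),\qquad U_i=(1-\lambda)V(i)+\lambda V(i').
$$
We repeatedly use the following consequence of $\gamma\le1/2$. If $g(0)=O(\sqrt\lambda)$ and $\dot g=-g+O(\mathcal E)$, then $g=O(\mathcal E)$.

**Step 1: the gates compute $G_i$.** By Lemma 3(a), up to errors $O(\mathcal E)$,
$$
\dot v=U-v,\qquad\dot q(i',\ell)=\mu_\ell^\top U-q(i',\ell),\qquad\dot q(\star,\mathtt{exit})=U_3-q(\star,\mathtt{exit}).
$$
The differences $q(i',\ell)-\mu_\ell^\top v$ and $q(\star,\mathtt{exit})-v_3$ start at $O(\sqrt\lambda)$, so both are $O(\mathcal E)$. By (5),
$$
V(i')=\bar v+\lambda G_i(z)+O(\mathcal E).
$$

Next let $g_i=q(i,\mathtt{enter})-v_i$. By Lemma 3(b),
$$
\dot g_i=-g_i+\lambda\big(V(\star)-7-V(i')\big)+O(\mathcal E)\le-g_i-\lambda+C\mathcal E .
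$$
Since $g_i(0)=O(\sqrt\lambda)$, it follows that
$$
q(i,\mathtt{enter})-q(i,\mathtt{go})\le-\lambda+C\mathcal E. \tag{15}
$$
In particular, $V(i)=v_i+O(\mathcal E)$. Combining these estimates gives
$$
U_i-v_i=\lambda(\bar v-v_i)+\lambda^2G_i(z)+O(\mathcal E). \tag{16}
$$

**Step 2: the registers follow (3).** Recall that $G_i=F_i+G$ and $\sum_{i=0}^dF_i=0$. Subtracting the mean over $i$ in (16) gives
$$
\dot z=-\lambda z+\lambda^2F(z)+O(\mathcal E).
$$
Put $X(t)=e^{\lambda t}z(t)$ and $\gamma'=\gamma-\lambda\ge\gamma/2$. By homogeneity,
$$
\dot X=\lambda^2F(X)+O(\sqrt\lambda\,e^{-\gamma't}).
$$

On continuous functions $\Xi:[0,\infty)\to\mathbb R^d$ with finite norm $\sup_te^{\gamma't}\|\Xi(t)\|$, consider the map
$$
\Xi\longmapsto\Big(t\mapsto-\int_t^\infty\big[\lambda^2F(X+\Xi)-\dot X\big]\Big).
$$
Its Lipschitz constant is at most $C\lambda^2/\gamma'\le1/2$, and the image of 0 has norm $O(\sqrt\lambda)$. It therefore has a fixed point $\Xi$ of norm $O(\sqrt\lambda)$.

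The function $X+\Xi$ has derivative exactly $\lambda^2F(X+\Xi)$. So it equals $Z(\lambda^2t)$ for a solution $Z$ of (3), and
$$
z(t)=e^{-\lambda t}Z(\lambda^2t)+O(\mathcal E(t)). \tag{17}
$$
By Lemma 3(a), $Z(0)=z^\circ+O(\sqrt\lambda)$. Lemma 1 thus applies to $Z$ when $\lambda$ is small.

**Step 3: the gap at $\star$.** Let $\Gamma=q(\star,\mathtt{exit})-q(\star,\mathtt{stay})$. We have
$$
\dot q(\star,\mathtt{stay})=\Gamma^++O(\mathcal E),\qquad\dot q(\star,\mathtt{exit})=U_3-v_3+O(\mathcal E).
$$
By (16) and (17),
$$
\dot\Gamma=-\Gamma^++\lambda e^{-\lambda t}\psi(t)+O(\mathcal E),\qquad\psi(t)\doteq\lambda G_3(Z(\lambda^2t))-Z_3(\lambda^2t). \tag{18}
$$
Let $t_H\doteq(H(m)+1)/\lambda^2$, which may be infinite. Since $G_3\ge0$, Lemma 1 gives $\psi\ge1$ on $[0,t_H]$. Since $G_3$ does not depend on $z_3$, it also gives $\psi\to-\infty$ if $H(m)<\infty$.

Take $\lambda$ so small that, for all $t\ge1/(2\lambda)$, the error terms in (15), (18) and Lemma 3(c) are at most $\frac\lambda8e^{-\lambda t}$. We claim that
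$$
\Gamma(t)\ge\tfrac\lambda2e^{-\lambda t}\qquad\text{for }1/\lambda\le t\le t_H. \tag{19}
$$
On $[0,t_H]$ we have $\dot\Gamma\ge-C\mathcal E$ whenever $\Gamma\le0$. Since $\Gamma(0)=O(\sqrt\lambda)$, it follows that $\Gamma\ge-C\sqrt\lambda$ there.

On $[1/(2\lambda),t_H]$, whenever $\Gamma\le\frac\lambda2e^{-\lambda t}$, equation (18) gives $\dot\Gamma\ge\frac{3\lambda}8e^{-\lambda t}$. If this were the case throughout $[1/(2\lambda),1/\lambda]$, we would get
$$
\Gamma(1/\lambda)\ge\tfrac38(e^{-1/2}-e^{-1})-C\sqrt\lambda>\lambda ,
$$
a contradiction. So $\Gamma$ exceeds the decreasing curve $\frac\lambda2e^{-\lambda t}$ at some time in that interval. It cannot fall below the curve before $t_H$, because it increases whenever it is below. This proves (19).

**Step 4: the four claims.** Let $n_1$ be the first $n\ge N$ with $t_n\ge1/\lambda$. It does not depend on $m$. By (15) and Lemma 3(c), `enter` is never greedy at a step $n\ge n_1$. Together with Lemma 3 and Proposition 1, this proves claim 1.

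Take $\lambda^2\le1/c$. If $n_1\le n\le e^{H(m)}$, then $1/\lambda\le t_n\le c\ln n\le t_H$. By (19) and Lemma 3(c),
$$
Q_n(\star,\mathtt{exit})-Q_n(\star,\mathtt{stay})\ge\tfrac\lambda4e^{-\lambda t_n}>0 .
$$
Proposition 1 now gives claim 2.

Write $Q_\infty=q_*+\xi\chi+b\mathbf 1$ as in (8). Then $\xi\ge0$, and $\Gamma(t)\to-\xi$ by Lemma 3(c). If $H(m)=\infty$, then (19) forces $\xi=0$. This is claim 3.

If $H(m)<\infty$, then (18) gives $\dot\Gamma\le-\Gamma^+-e^{-\lambda t}$ for all $t$ beyond some time $t'$. Were $\Gamma$ nonnegative on $[t',\infty)$, we would have $\frac{d}{dt}(e^t\Gamma)\le-e^{(1-\lambda)t}$ there, which is impossible. So $\Gamma$ is negative at some time after $t'$, and it decreases from then on.

Hence $\xi>0$, the vector $Q_\infty-q_*$ is not constant, and `stay` is eventually the only greedy action at $\star$. By Proposition 1, this proves claim 4. ∎

### A.5 Proofs of Corollaries 1 and 2

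**Corollary 1.** Take $\beta=0.01$. In $\mathcal M_m$, each of the two events has probability at least $0.99$ if $H(m)=\infty$, and at most $0.01$ otherwise. An algorithm that distinguishes these cases would decide the halting set.

With probability at least $0.99$, the greedy action at $\star$ settles. If $H(m)<\infty$ and $e^{H(m)}\ge n_1$, then on the same event it is `exit` at step $\lfloor e^{H(m)}\rfloor$ and `stay` later. A computable bound on the median settling time would thus give a computable bound on every finite $H(m)$. That would again decide the halting set. ∎

**Corollary 2.** Work on the event of Theorem 1. From some step on, the learner takes `enter` with probability $\varepsilon/2$ at each register. It takes `exit` at $\star$ with probability $\pi_\star$, which is $1-\varepsilon/2$ if $H(m)=\infty$ and $\varepsilon/2$ otherwise.

Let $N_R$, $N_G$ and $N_\star$ count the visits to registers, gates and $\star$ in the first $n$ steps. By the strong law for bounded martingale differences, `enter` is taken $\varepsilon N_R/2+o(n)$ times. Arrivals at $\star$ and departures from it differ in number by at most 1. The same law therefore gives
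$$
\pi_\star N_\star=\tfrac{\lambda\varepsilon}2N_R+o(n),\qquad N_G=\lambda\Big[\big(1-\tfrac\varepsilon2\big)N_R+N_G+\tfrac{\lambda\varepsilon}2N_R\Big]+o(n).
$$
By (6), the total reward is $-\frac{7\lambda\varepsilon}2N_R+o(n)$. Since $N_R+N_G+N_\star=n$,
$$
\frac1n\sum_{k=1}^nR_k\longrightarrow-\frac{7\lambda\varepsilon}2\left(1+\frac{\lambda(1-\varepsilon/2+\lambda\varepsilon/2)}{1-\lambda}+\frac{\lambda\varepsilon}{2\pi_\star}\right)^{-1}.
$$
The two values of $\pi_\star$ give distinct limits, and neither depends on $m$. An approximation to within a third of their distance would decide the halting set. ∎
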